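# Wasserstein-Descent $\dot{\mathbb H}^1$-Ascent for Optimal Transport Barycenters without Bounded Iterates

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wasserstein-Descent $\dot{\mathbb H}^1$-Ascent (WDHA) algorithm of Kim, Yao, Zhu and Chen (2025) treats the optimal transport barycenter as a nonconvex-concave minimax problem. Its known $O(1/T)$ rate for the squared Wasserstein gradient assumes that the densities of all iterates are uniformly bounded. Whether this follows from the other hypotheses was left open. We show that the assumption can fail and that it is not needed. The densities can grow exponentially, and for certain analytic, log-concave inputs they diverge from every initialization. Nevertheless, WDHA converges at the rate $O(1/T)$ from every initial probability measure, with larger step sizes than previously allowed, and this order is optimal for the algorithm. We then remove the density assumptions on the inputs. The rate is $O(T^{-1/2})$ for bounded densities that may vanish, and $O(T^{-2/(d+4)})$ for arbitrary measures in dimension $d$. A weighted ascent step restores $O(1/T)$ for arbitrary inputs, with a dimension-free constant. The proofs rest on a growth inequality for the constrained Kantorovich dual that holds for every pair of measures.

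## 1. Introduction

Averaging probability measures in the geometry of optimal transport (OT) leads to the Wasserstein barycenter (Agueh & Carlier, 2011), now a common tool for shapes, images and distribution-valued data. Fixed-point and Wasserstein gradient methods for computing it solve one OT problem per input at each iteration (Álvarez-Esteban et al., 2016; Zemel & Panaretos, 2019; Chewi et al., 2020). The WDHA algorithm of Kim et al. (2025a) replaces each of these solves by one projected Sobolev gradient step, building on Jacobs & Léger (2020).

The guarantees available for such single-loop methods depend on the trajectory. The main theorem of Kim et al. (2025a) assumes $\sup_t\|\nu^t\|_\infty<\infty$ for the iterates $\nu^t$, and their Remark 3.7 conjectures that this is automatic. The dual method of Kim et al. (2025b) reaches a dual optimality gap of order $T^{-1/2}$, provided its iterates stay continuous and its Sobolev gradients stay bounded. Xu et al. (2026) avoid such conditions and obtain a primal gap of order $T^{-1/2}$, up to a logarithm, but they again solve OT problems at each iteration. Ganedi & Kouhkouh (2026) avoid them for a mollified continuous-time ascent in the two-marginal problem.

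In this paper, we give a convergence theory for WDHA with no condition on the trajectory. The main observation is that the admissible potentials form a convex set in two ways: under averaging of the potentials, and under averaging of their convex conjugates. The second structure shows that the dual gap controls the error of the descent direction in $L^2(\nu^t)$, however concentrated $\nu^t$ is.

**Contributions.**

- We remove the bounded-iterate assumption from the main theorem of Kim et al. (2025a), keep the $O(1/T)$ rate, and enlarge the range of step sizes (Theorem 3.5).
- We prove rates for the same algorithm when the inputs have vanishing densities or no densities (Theorem 3.7). For a weighted variant, the rate is $O(1/T)$ for all inputs (Theorem 3.5).
- We disprove the bounded-iterate conjecture and prove a matching lower bound for the best iterate (Theorems 4.1 and 4.2).

Like the theorem they improve, our results concern stationary points of the Hessian-constrained objective and the algorithm with exact projections. They do not assert global optimality. We also make explicit a boundary condition on the potentials that the earlier proof needs (Section 2.1). Appendix C.1 gives a version without it.

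**Notations.** The set $\Omega\subset\mathbb R^d$ is compact and convex, with volume $|\Omega|>0$ and diameter $D$. Its normal cone at $x$ is $N(x)$, and $\mathcal P(\Omega)$ is the set of all Borel probability measures on it. A measure and its density share a symbol. We write $q(x)=|x|^2/2$, $\|f\|_\nu^2=\int|f|^2\,d\nu$ and $\|h\|_{\dot{\mathbb H}^1}^2=\int_\Omega|\nabla h|^2dx$. The conjugate of $\varphi$ is $\varphi^*(y)=\max_{x\in\Omega}\{\langle x,y\rangle-\varphi(x)\}$ for $y\in\Omega$. Potentials that differ by a constant are identified. Throughout, $0<\alpha\le1\le\beta<\infty$.

## 2. Preliminary

### 2.1 Kantorovich Dual and Admissible Potentials

For $\nu,\mu\in\mathcal P(\Omega)$, the OT cost for $|x-y|^2/2$ is the maximum over convex $\varphi$ of
$$
\mathcal I_\nu^\mu(\varphi)=\int(q-\varphi)\,d\nu+\int(q-\varphi^*)\,d\mu .
$$
Let $\mathbb G_{\alpha,\beta}$ be the set of $\alpha$-strongly convex, $\beta$-smooth functions on $\Omega$. These are the $\varphi\in C^{1,1}(\Omega)$ with $\alpha I\preceq\nabla^2\varphi\preceq\beta I$ almost everywhere.

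Kim et al. (2025a) state their results for $\mathbb G_{\alpha,\beta}$. The proof of their Lemma 3.1 also uses that $\nabla\varphi$ and $\nabla\varphi^*$ are mutually inverse on $\Omega$, that is,
$$
\nabla\varphi(\Omega)=\Omega. \tag{1}
$$
Some condition of this kind is necessary. With the potential $q+\langle p,\cdot\rangle$, the descent step is a translation and can move mass out of $\Omega$. If $|p|>D$, the maximum defining the conjugate is always attained on $\partial\Omega$. Then $\mathcal I_\nu^\mu$ is affine along small interior perturbations, and strong concavity fails. We therefore work with
$$
\mathbb F_{\alpha,\beta}=\big\{\varphi\in\mathbb G_{\alpha,\beta}:\ \nabla\varphi(\Omega)\subset\Omega,\ \ \langle\nabla\varphi(x)-x,v\rangle=0\ \text{ for all }x\in\partial\Omega,\ v\in N(x)\big\}.
$$
The last requirement is the zero Neumann condition for $\varphi-q$, which the $\dot{\mathbb H}^1$ gradient also uses. The following lemma shows that this class is the one dictated by (1).

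**Lemma 2.1 (Admissible potentials).**

(i) *The set $\mathbb F_{\alpha,\beta}$ is convex, contains $q$, and is compact in $C^1(\Omega)$ modulo constants.*

(ii) *If $\varphi\in\mathbb F_{\alpha,\beta}$, then $\nabla\varphi$ is a bijection of $\Omega$ with inverse $\nabla\varphi^*$. Moreover, $\varphi^*\in\mathbb F_{1/\beta,1/\alpha}$ and $\varphi^{**}=\varphi$.*

(iii) *The set $\mathbb F_{\alpha,\beta}$ is the largest convex subset of $\mathbb G_{\alpha,\beta}$ that contains $q$ and on which (1) holds. If $\Omega$ is a box, it contains every $\varphi\in\mathbb G_{\alpha,\beta}$ satisfying (1).*

### 2.2 $\dot{\mathbb H}^1$ Gradient

Let $\rho=(\nabla\varphi^*)_\#\mu$. When $\rho-\nu\in\dot{\mathbb H}^{-1}$, the $\dot{\mathbb H}^1$ gradient of $\mathcal I_\nu^\mu$ at $\varphi$ is $(-\Delta)^{-1}(\rho-\nu)$, with zero Neumann data (Jacobs & Léger, 2020). Completing the square, the projected ascent step is
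$$
\mathcal P_{\mathbb F_{\alpha,\beta}}\big(\varphi+\eta(-\Delta)^{-1}(\rho-\nu)\big)=\operatorname*{arg\,max}_{\xi\in\mathbb F_{\alpha,\beta}}\Big\{\int(\xi-\varphi)\,d(\rho-\nu)-\frac1{2\eta}\|\xi-\varphi\|_{\dot{\mathbb H}^1}^2\Big\}. \tag{2}
$$
By compactness and strict concavity, the right side is well defined for all $\nu,\mu\in\mathcal P(\Omega)$. We take it as the definition of the step.

### 2.3 Wasserstein Gradient

For a coupling $\gamma$ of $\nu$ and $\nu'$, put $|\gamma|^2=\int|x'-x|^2d\gamma(x,x')$. We call a gradient field $g\in L^2(\nu)$ the Wasserstein gradient of a functional $\mathcal H$ at $\nu$, written $\nabla_{\!W}\mathcal H(\nu)$, if
$$
\mathcal H(\nu')-\mathcal H(\nu)=\int\langle g(x),x'-x\rangle\,d\gamma+o(|\gamma|)
$$
over all $\nu'$ and $\gamma$. The measure $\nu$ is *stationary* if $\|\nabla_{\!W}\mathcal H(\nu)\|_\nu=0$.

## 3. Nonconvex-Concave Minimax Optimization without Bounded Iterates

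### 3.1 Gradient Descent-Ascent in Euclidean Space

For smooth nonconvex problems that are strongly concave in the maximizing variable, gradient descent-ascent finds an $\varepsilon$-stationary point in $O(\varepsilon^{-2})$ steps (Lin et al., 2020). Their proof tracks the distance to the current maximizer. One can instead track the gap in objective value, as in Yang et al. (2022). Both arguments use a Lipschitz bound on the descent direction in terms of the ascent variable. For WDHA, such a bound compares an $L^2(\nu^t)$ norm with an unweighted $L^2$ norm, and this is how the density of $\nu^t$ enters.

### 3.2 Existing Guarantee for WDHA

Given $\mu_1,\dots,\mu_n\in\mathcal P(\Omega)$ and $\boldsymbol\varphi\in\mathbb F_{\alpha,\beta}^n$, write $\overline\varphi=\frac1n\sum_i\varphi_i$ and
$$
\mathcal J(\nu,\boldsymbol\varphi)=\frac1n\sum_{i=1}^n\mathcal I_\nu^{\mu_i}(\varphi_i),\qquad
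\mathcal F_{\alpha,\beta}(\nu)=\max_{\boldsymbol\varphi\in\mathbb F_{\alpha,\beta}^n}\mathcal J(\nu,\boldsymbol\varphi).
$$

> **Algorithm 1.** Choose $\nu^1\in\mathcal P(\Omega)$, $\boldsymbol\varphi^1\in\mathbb F_{\alpha,\beta}^n$, $\eta>0$ and $\tau\in(0,1]$. For $t=1,2,\dots$, set $\rho_i^t=(\nabla(\varphi_i^t)^*)_\#\mu_i$ and
> $$\varphi_i^{t+1}\in\operatorname*{arg\,max}_{\xi\in\mathbb F_{\alpha,\beta}}\Big\{\int(\xi-\varphi_i^t)\,d(\rho_i^t-\nu^t)-\frac1{2\eta}\|\nabla\xi-\nabla\varphi_i^t\|_{m_i^t}^2\Big\},\qquad i=1,\dots,n,$$
> $$\nu^{t+1}=\big(\mathrm{id}-\tau(\mathrm{id}-\nabla\overline\varphi^t)\big)_\#\nu^t .$$

When $m_i^t$ is Lebesgue measure on $\Omega$, this is *WDHA* (Kim et al., 2025a, Algorithm 3), by (2). As in their proof, the factor $1/n$ in the partial gradient of $\mathcal J$ is absorbed into $\eta$.

Their Theorem 3.6 assumes $0<a\le\mu_i\le b<\infty$ and $\sup_t\|\nu^t\|_\infty\le V$. With $A=a\alpha^d/\beta$ and $B=b\beta^d/\alpha$, it bounds the average squared gradient by $O(1/T)$, with a constant depending on $V$, when
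$$
\eta<\frac1B,\qquad \tau<\frac{A^2\eta}{A\eta(A\alpha+A+V)+4V\sqrt{4-2A\eta}} . \tag{3}
$$
Thus the permitted step size depends on the trajectory that it generates.

### 3.3 Our Approach: Optimality in the Conjugate Variable

We measure the lag of the potentials by the dual gap and its scaled square root,
$$
G(\nu,\boldsymbol\varphi)=\mathcal F_{\alpha,\beta}(\nu)-\mathcal J(\nu,\boldsymbol\varphi),\qquad E(\nu,\boldsymbol\varphi)=\sqrt{2\beta\,G(\nu,\boldsymbol\varphi)} .
$$
Near an *exact* Brenier potential, the dual gap is known to control the $L^2(\nu)$ error of the map (Makkuva et al., 2020; Hütter & Rigollet, 2021; Vacher & Vialard, 2022, Lemma 1). Those bounds use that the reference map pushes $\nu$ to $\mu$. A constrained maximizer need not do so, and it cannot when $\|\nu\|_\infty>\beta^d\|\mu\|_\infty$.

We replace the pushforward identity by a variational inequality, obtained by perturbing the conjugate of the maximizer. The symmetry between $\varphi$ and $\varphi^*$ also underlies the back-and-forth method of Jacobs & Léger (2020). Here it is used only in the analysis.

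The same analysis covers *weighted WDHA*, which is Algorithm 1 with $m_i^t=\rho_i^t$ and any choice of maximizer. A variable metric of this type was used for a fixed pair of marginals by Vacher & Vialard (2023).

### 3.4 Convergence Analysis

For $\xi,\varphi\in\mathbb F_{\alpha,\beta}$ and $\lambda\in\mathcal P(\Omega)$, define
$$
\mathcal R_\lambda(\xi,\varphi)=\int\big[\xi(x)+\xi^*(\nabla\varphi(x))-\langle x,\nabla\varphi(x)\rangle\big]\,d\lambda(x).
$$
We begin by expanding the dual functional in each of the two variables. The first expansion is the computation behind Lemma 3.1 of Kim et al. (2025a).

**Lemma 3.1 (Two expansions of $\mathcal I_\nu^\mu$).** *Let $\nu,\mu\in\mathcal P(\Omega)$, $\xi,\varphi\in\mathbb F_{\alpha,\beta}$ and $\rho=(\nabla\varphi^*)_\#\mu$. Then*
$$
\mathcal I_\nu^\mu(\xi)-\mathcal I_\nu^\mu(\varphi)=\int(\xi-\varphi)\,d(\rho-\nu)-\mathcal R_\rho(\xi,\varphi), \tag{4}
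$$
$$
\mathcal I_\nu^\mu(\xi)-\mathcal I_\nu^\mu(\varphi)=\int(\xi^*-\varphi^*)\,d\big((\nabla\varphi)_\#\nu-\mu\big)-\mathcal R_\nu(\xi,\varphi). \tag{5}
$$
*For every $\lambda\in\mathcal P(\Omega)$,*
$$
\frac1{2\beta}\|\nabla\xi-\nabla\varphi\|_\lambda^2\le\mathcal R_\lambda(\xi,\varphi)\le\frac1{2\alpha}\|\nabla\xi-\nabla\varphi\|_\lambda^2 . \tag{6}
$$

The next lemma is the key estimate. Neither measure needs a density.

**Lemma 3.2 (Growth around a constrained maximizer).** *Let $\nu,\mu\in\mathcal P(\Omega)$, and let $\widetilde\varphi$ maximize $\mathcal I_\nu^\mu$ over $\mathbb F_{\alpha,\beta}$. For every $\xi\in\mathbb F_{\alpha,\beta}$,*
$$
\int(\xi^*-\widetilde\varphi^*)\,d\big((\nabla\widetilde\varphi)_\#\nu-\mu\big)\le0, \tag{7}
$$
$$
\|\nabla\xi-\nabla\widetilde\varphi\|_\nu^2\le2\beta\big(\mathcal I_\nu^\mu(\widetilde\varphi)-\mathcal I_\nu^\mu(\xi)\big). \tag{8}
$$
*In particular, all maximizers have the same gradient $\nu$-almost everywhere.*

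It follows that $\mathcal F_{\alpha,\beta}$ is smooth on all of $\mathcal P(\Omega)$ and that $E$ is Lipschitz in $\nu$.

**Lemma 3.3 (Smoothness of $\mathcal F_{\alpha,\beta}$ and stability of the gap).** *Let $\widetilde{\boldsymbol\varphi}$ maximize $\mathcal J(\nu,\cdot)$ and put $g=\mathrm{id}-\frac1n\sum_i\nabla\widetilde\varphi_i$. For every $\nu'\in\mathcal P(\Omega)$ and every coupling $\gamma$ of $\nu$ and $\nu'$,*
$$
-\frac{\beta-1}2|\gamma|^2\le\mathcal F_{\alpha,\beta}(\nu')-\mathcal F_{\alpha,\beta}(\nu)-\int\langle g(x),x'-x\rangle\,d\gamma\le\frac12|\gamma|^2 . \tag{9}
$$
*Hence $g=\nabla_{\!W}\mathcal F_{\alpha,\beta}(\nu)$. For every $\boldsymbol\varphi\in\mathbb F_{\alpha,\beta}^n$,*
$$
\|(\mathrm{id}-\nabla\overline\varphi)-g\|_\nu\le E(\nu,\boldsymbol\varphi),\qquad E(\nu',\boldsymbol\varphi)\le E(\nu,\boldsymbol\varphi)+\beta|\gamma| . \tag{10}
$$

This gradient is the one used by Kim et al. (2025a). The upper bound in (9) has the same constant as the smoothness inequality for the unconstrained barycenter functional (Zemel & Panaretos, 2019; Chewi et al., 2020).

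For the ascent step, we consider two settings.

- **(a)** WDHA, with $0<a\le\mu_i\le b<\infty$ on $\Omega$. Put $A=a\alpha^d/\beta$ and $B=b\beta^d/\alpha$.
- **(b)** Weighted WDHA, with arbitrary $\mu_i\in\mathcal P(\Omega)$. Put $A=1/\beta$ and $B=1/\alpha$.

**Lemma 3.4 (Contraction of the gap).** *In either setting, if $\eta\le1/B$, then*
$$G(\nu^t,\boldsymbol\varphi^{t+1})\le(1-A\eta)\,G(\nu^t,\boldsymbol\varphi^t).$$

We can now state the main result.

**Theorem 3.5 (Convergence rate without bounded iterates).** *In setting (a) or (b), let*
$$
0<\eta\le\frac1B,\qquad 0<\tau\le\frac{A\eta}{3\beta}.
$$
*For every $\nu^1\in\mathcal P(\Omega)$, every $\boldsymbol\varphi^1\in\mathbb F_{\alpha,\beta}^n$ and every $T\ge1$,*
$$
\frac1T\sum_{t=1}^T\|\nabla_{\!W}\mathcal F_{\alpha,\beta}(\nu^t)\|_{\nu^t}^2
\le\frac{2\big(\mathcal F_{\alpha,\beta}(\nu^1)-\mathcal F_{\alpha,\beta}(\nu^{T+1})\big)}{\tau T}+\frac{4\beta\,G(\nu^1,\boldsymbol\varphi^1)}{A\eta T}
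\le\frac{3D^2}{\tau T}. \tag{11}
$$
*Moreover, $\|\nabla_{\!W}\mathcal F_{\alpha,\beta}(\nu^t)\|_{\nu^t}\to0$, $G(\nu^t,\boldsymbol\varphi^t)\to0$, and every weak cluster point of $(\nu^t)$ is stationary.*

**Remark 3.6.** (i) Every pair of step sizes allowed by (3) is allowed here. Indeed, $A\eta\le1$, so the threshold in (3) is at most $\frac{a\alpha^d}{4\sqrt2\,V}\cdot\frac{A\eta}{\beta}$. Since $V\ge1/|\Omega|\ge a$, our threshold is larger by a factor exceeding $V/(a\alpha^d)\ge1$.

(ii) Section 4 gives inputs satisfying (a) for which no finite $V$ exists, whatever the initialization. It also shows that the order $1/(\tau T)$ cannot be improved uniformly over initializations.

Setting (a) excludes inputs such as uniform distributions on shapes inside a square. The next theorem covers these and all other inputs, without changing the ascent metric.

**Theorem 3.7 (Convergence rate of WDHA for arbitrary inputs).** *Let $\mu_1,\dots,\mu_n\in\mathcal P(\Omega)$, $\eta>0$ and $0<\tau\le1/(3\beta)$. From every initialization, WDHA satisfies*
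$$
\frac1T\sum_{t=1}^T\|\nabla_{\!W}\mathcal F_{\alpha,\beta}(\nu^t)\|_{\nu^t}^2
\le\frac{2D^2}{\tau T}+\frac{2\beta D^2|\Omega|}{\eta}\Big(3\beta\tau+\frac1T\Big)+4\beta\omega, \tag{12}
$$
*where $\omega=\frac{2\beta^2D^2}{\alpha}\big(\frac{4\eta}{\alpha|\Omega|}\big)^{2/d}$. If all $\mu_i\le b$ and $\eta\le\alpha/(b\beta^d)$, one may take $\omega=0$. In particular:*

(i) *If all $\mu_i\le b$, the choice $\eta=\alpha/(b\beta^d)$, $\tau=T^{-1/2}/(3\beta)$ gives the rate $O(T^{-1/2})$.*

(ii) *For arbitrary inputs, the choice $\eta=T^{-d/(d+4)}$, $\tau=T^{-(d+2)/(d+4)}/(3\beta)$ gives the rate $O(T^{-2/(d+4)})$.*

### 3.5 Iteration Complexities

The following numbers of iterations suffice for $\min_{t\le T}\|\nabla_{\!W}\mathcal F_{\alpha,\beta}(\nu^t)\|_{\nu^t}\le\varepsilon$.

| Algorithm | Inputs | Kim et al. (2025a) | This paper |
|---|---|---|---|
| WDHA | $a\le\mu_i\le b$ | $O(\varepsilon^{-2})$ if $V<\infty$ | $9\beta BD^2/(A\varepsilon^2)$ |
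| WDHA | $\mu_i\le b$ | not covered | $O(\varepsilon^{-4})$ |
| WDHA | arbitrary | not covered | $O(\varepsilon^{-(d+4)})$ |
| Weighted WDHA | arbitrary | not considered | $9\beta^2D^2/(\alpha\varepsilon^2)$ |

In both variants, the ascent step maximizes a concave quadratic over $\mathbb F_{\alpha,\beta}$. The last count is independent of $n$ and $d$, although the cost of an iteration is not.

## 4. Counterexamples

**Exponential growth of the density.** The first example refutes the conjecture in Remark 3.7(ii) of Kim et al. (2025a), with or without the boundary condition.

**Theorem 4.1.** *Let $\Omega=[-1,1]$, $n=2$ and $(\alpha,\beta)=(1/4,5/4)$. There are inputs with densities bounded above and away from zero, and an initialization, such that for all $\eta>0$ and $\tau\in(0,1]$ the WDHA iterates satisfy*
$$
\|\nu^t\|_\infty=(1-\tau/4)^{1-t},\qquad t\ge1 .
$$
*The iterates are the same if the projection is onto $\mathbb G_{\alpha,\beta}$.*

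**Divergence from every initialization, and optimality of the rate.** Neither smoother inputs nor a better starting point restores the bound.

**Theorem 4.2.** *Let $0<\alpha<1<\beta$ with $\alpha+\beta\ne2$. On $\Omega=[0,1]$, take $\mu_1\propto e^{\kappa x}$ and $\mu_2\propto e^{-\kappa x}$, with $\kappa$ sufficiently large in terms of $\alpha,\beta$.*

(i) *The functional $\mathcal F_{\alpha,\beta}$ has no absolutely continuous stationary point. Consequently, with the step sizes of Theorem 3.5, $\|\nu^t\|_{L^p}\to\infty$ for every $p\in(1,\infty]$, every initial density and all initial potentials.*

(ii) *Let $(\alpha,\beta)=(1/4,5/4)$. For all $\eta>0$, $\tau\in(0,1]$ and $T\ge1$, there is an initialization with bounded density such that*
$$
\min_{t\le T}\|\nabla_{\!W}\mathcal F_{\alpha,\beta}(\nu^t)\|_{\nu^t}^2\ge\frac1{150(4+\tau T)} .
$$

*Both statements hold for WDHA and for weighted WDHA.*

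The exact barycenter of these inputs has a bounded density (Agueh & Carlier, 2011), so the concentration comes from the Hessian constraints. Appendix C.2 lifts the examples to every dimension.

## 5. Conclusion

The iterates of WDHA need not have uniformly bounded densities, yet the algorithm reaches stationarity at the rate $O(1/T)$ regardless. Polynomial rates persist with no assumption on the input measures. We do not know whether the exponents in Theorem 3.7 are sharp, or whether the densities stay bounded when the exact barycenter potentials are admissible. The cheaper implementation that replaces the projection by a double conjugate remains outside this analysis.

# Appendix

## A. List of Notations

The proofs use the following abbreviations along a trajectory.

| Notation | Meaning |
|---|---|
| $\mathcal F_t$ | $\mathcal F_{\alpha,\beta}(\nu^t)$ |
| $g_t$ | the gradient $\nabla_{\!W}\mathcal F_{\alpha,\beta}(\nu^t)$ |
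| $w_t$ | the field $\mathrm{id}-\nabla\overline\varphi^t$ used in the descent step |
| $e_t$, $\widehat e_t$ | $E(\nu^t,\boldsymbol\varphi^t)$ and $E(\nu^t,\boldsymbol\varphi^{t+1})$ |
| $\lVert g_t\rVert$, $\lVert w_t\rVert$ | norms in $L^2(\nu^t)$ |
| $W$ | $\sum_{t=1}^T\lVert w_t\rVert^2$ |

## B. Technical Details

### B.1 Proof of Lemma 2.1

We first record a geometric fact.

**Claim.** *Let $S:\Omega\to\Omega$ be continuous, and suppose that the segment $[x,S(x)]$ lies in $\partial\Omega$ for every $x\in\partial\Omega$. Then $\langle S(x)-x,v\rangle=0$ for all $x\in\partial\Omega$ and $v\in N(x)$.*

Translate so that $0$ is interior to $\Omega$, and let $p$ be the gauge of $\Omega$. Since $p=1$ on each such segment, $\langle S(x)-x,\nabla p(x)\rangle=0$ at every boundary point where $p$ is differentiable. At any $x\in\partial\Omega$, the subdifferential $\partial p(x)$ is the closed convex hull of the limits of $\nabla p(x_k)$ along differentiability points $x_k\to x$ (Rockafellar, 1970, Theorem 25.6). By homogeneity, we may take $x_k\in\partial\Omega$. Continuity of $S$ then makes $S(x)-x$ orthogonal to $\partial p(x)$. This set generates the cone $N(x)$ (ibid., Corollary 23.7.1), which proves the claim.

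(i) The defining conditions are convex, are closed under $C^1$ convergence, and hold for $q$. The gradients are uniformly bounded and $\beta$-Lipschitz, so Arzelà–Ascoli gives compactness.

(ii) For $y\in\Omega$, let $x$ be the unique maximizer of $\langle\cdot,y\rangle-\varphi$ on $\Omega$, so that $x=\nabla\varphi^*(y)$. Then $v=y-\nabla\varphi(x)$ belongs to $N(x)$, and
$$
|v|^2=\langle y-x,v\rangle-\langle\nabla\varphi(x)-x,v\rangle=\langle y-x,v\rangle\le0 .
$$
Hence $\nabla\varphi(x)=y$. Together with strong convexity, this shows that $\nabla\varphi$ is a bi-Lipschitz bijection of $\Omega$ with inverse $\nabla\varphi^*$. The chain rule gives $\beta^{-1}I\preceq\nabla^2\varphi^*\preceq\alpha^{-1}I$ almost everywhere. Equality in the Fenchel–Young inequality at $(x,\nabla\varphi(x))$ gives $\varphi^{**}=\varphi$.

By invariance of domain, a homeomorphism of $\Omega$ onto itself maps $\partial\Omega$ onto $\partial\Omega$. So if $y\in\partial\Omega$, then $x=\nabla\varphi^*(y)\in\partial\Omega$. The boundary condition for $\varphi$ puts $y$ in a supporting hyperplane at $x$, and therefore $[x,y]\subset\partial\Omega$. The claim applied to $S=\nabla\varphi^*$ gives $\varphi^*\in\mathbb F_{1/\beta,1/\alpha}$.

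(iii) Let $\varphi$ belong to a convex subset with the stated properties. For each $s\in[0,1]$, the map $(1-s)\mathrm{id}+s\nabla\varphi$ is a homeomorphism of $\Omega$ onto itself, so it preserves $\partial\Omega$. The claim with $S=\nabla\varphi$ gives $\varphi\in\mathbb F_{\alpha,\beta}$.

Now let $\Omega=\prod_j[0,L_j]$, and let $\varphi\in\mathbb G_{\alpha,\beta}$ satisfy (1). Suppose that $x_1=0$ and $c=\partial_1\varphi(x)>0$. By (1), there is $x'\ne x$ in $\Omega$ with $\nabla\varphi(x')=\nabla\varphi(x)-(c,0,\dots,0)$. Strict monotonicity gives
$$
0<\langle\nabla\varphi(x')-\nabla\varphi(x),x'-x\rangle=-cx_1'\le0,
$$
a contradiction. The same argument applies to every facet. Thus $\nabla\varphi$ maps each facet into itself, which is the boundary condition. ∎

### B.2 Proof of Lemma 3.1

Put $\mathcal B_\xi(x,y)=\xi(x)+\xi^*(y)-\langle x,y\rangle$. If $y=\nabla\varphi(x)$, then $\langle x,y\rangle=\varphi(x)+\varphi^*(y)$, so
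$$
\mathcal B_\xi(x,\nabla\varphi(x))=(\xi-\varphi)(x)+(\xi^*-\varphi^*)(\nabla\varphi(x)). \tag{13}
$$
By definition,
$$
\mathcal I_\nu^\mu(\xi)-\mathcal I_\nu^\mu(\varphi)=-\int(\xi-\varphi)\,d\nu-\int(\xi^*-\varphi^*)\,d\mu .
$$
Integrating (13) against $\rho$ and using $(\nabla\varphi)_\#\rho=\mu$ gives (4). Integrating it against $\nu$ gives (5).

By Lemma 2.1(ii), $\mathcal B_\xi(x,y)$ is the first-order Taylor remainder of $\xi^*$ at $y$ about $\nabla\xi(x)$. Since $\xi^*\in\mathbb F_{1/\beta,1/\alpha}$, this gives (6). It is also the Taylor remainder of $\xi$ at $x$ about $\nabla\xi^*(y)$. For later use, this yields
$$
\mathcal B_\xi(x,y)\le\frac\beta2|x-\nabla\xi^*(y)|^2 . \tag{14}
$$
∎

### B.3 Proof of Lemma 3.2

Let $k=\xi^*-\widetilde\varphi^*$ and $s\in(0,1]$. By Lemma 2.1, $\widetilde\varphi^*+sk\in\mathbb F_{1/\beta,1/\alpha}$. Applying that lemma again,
$$
\xi_s:=(\widetilde\varphi^*+sk)^*\in\mathbb F_{\alpha,\beta},\qquad \xi_s^*=\widetilde\varphi^*+sk .
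$$
We have $\nabla\xi_s^*(\nabla\widetilde\varphi(x))=x+s\nabla k(\nabla\widetilde\varphi(x))$. Maximality of $\widetilde\varphi$, together with (5) and (14), gives
$$
0\ge\mathcal I_\nu^\mu(\xi_s)-\mathcal I_\nu^\mu(\widetilde\varphi)\ge s\int k\,d\big((\nabla\widetilde\varphi)_\#\nu-\mu\big)-\frac{\beta s^2}2\|\nabla k\circ\nabla\widetilde\varphi\|_\nu^2 .
$$
Dividing by $s$ and letting $s\downarrow0$ proves (7). By (5) and (7),
$$
\mathcal I_\nu^\mu(\widetilde\varphi)-\mathcal I_\nu^\mu(\xi)\ge\mathcal R_\nu(\xi,\widetilde\varphi),
$$
and (8) follows from (6). ∎

### B.4 Proof of Lemma 3.3

For any $\boldsymbol\varphi\in\mathbb F_{\alpha,\beta}^n$, the Hessian of $q-\overline\varphi$ is at least $(1-\beta)I$. Therefore
$$
\mathcal J(\nu',\boldsymbol\varphi)\ge\mathcal J(\nu,\boldsymbol\varphi)+\int\langle x-\nabla\overline\varphi(x),x'-x\rangle\,d\gamma-\frac{\beta-1}2|\gamma|^2 . \tag{15}
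$$
Taking $\boldsymbol\varphi=\widetilde{\boldsymbol\varphi}$ gives the lower bound in (9).

For the upper bound, fix $i$ and $\xi\in\mathbb F_{\alpha,\beta}$. Put $k=\xi^*-\widetilde\varphi_i^*$ and $y=\nabla\widetilde\varphi_i(x)$. The Fenchel–Young inequality gives
$$
\xi(x')\ge\langle x',y\rangle-\xi^*(y)=\widetilde\varphi_i(x)+\langle x'-x,y\rangle-k(y).
$$
Integrating against $\gamma$, we obtain
$$
\mathcal I_{\nu'}^{\mu_i}(\xi)-\mathcal I_\nu^{\mu_i}(\widetilde\varphi_i)\le\int\langle x-\nabla\widetilde\varphi_i(x),x'-x\rangle\,d\gamma+\frac12|\gamma|^2+\int k\,d\big((\nabla\widetilde\varphi_i)_\#\nu-\mu_i\big).
$$
The last term is nonpositive by (7). Maximizing over $\xi$ and averaging over $i$ proves (9).

By Jensen's inequality and (8),
$$
\|(\mathrm{id}-\nabla\overline\varphi)-g\|_\nu^2\le\frac1n\sum_i\|\nabla\varphi_i-\nabla\widetilde\varphi_i\|_\nu^2\le2\beta\,G(\nu,\boldsymbol\varphi).
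$$
This is the first part of (10). Subtracting (15) from the upper bound in (9) and applying Cauchy–Schwarz gives
$$
G(\nu',\boldsymbol\varphi)\le G(\nu,\boldsymbol\varphi)+E(\nu,\boldsymbol\varphi)|\gamma|+\frac\beta2|\gamma|^2 .
$$
After multiplication by $2\beta$, the right side equals $(E(\nu,\boldsymbol\varphi)+\beta|\gamma|)^2$. ∎

### B.5 Proof of Lemma 3.4

Fix $i$ and $t$. Write $\varphi=\varphi_i^t$, $\varphi^+=\varphi_i^{t+1}$, $\rho=\rho_i^t$, $m=m_i^t$ and $\mathcal I=\mathcal I_{\nu^t}^{\mu_i}$. Set
$$
\Lambda(\xi)=\int(\xi-\varphi)\,d(\rho-\nu^t),\qquad Q(\xi)=\Lambda(\xi)-\frac1{2\eta}\|\nabla\xi-\nabla\varphi\|_m^2 .
$$
In setting (a), a change of variables gives $\rho=\mu_i(\nabla\varphi)\det\nabla^2\varphi\in[a\alpha^d,b\beta^d]$ almost everywhere. In setting (b), $m=\rho$. In both cases, (6) implies
$$
\frac A2\|\nabla\xi-\nabla\varphi\|_m^2\le\mathcal R_\rho(\xi,\varphi)\le\frac B2\|\nabla\xi-\nabla\varphi\|_m^2 . \tag{16}
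$$
Let $\widetilde\varphi$ maximize $\mathcal I$, and put $\theta=A\eta\le A/B\le1$. Then
$$
\begin{aligned}
\mathcal I(\varphi^+)-\mathcal I(\varphi)&\ge Q(\varphi^+)\ge Q\big((1-\theta)\varphi+\theta\widetilde\varphi\big)\\
&=\theta\Big[\Lambda(\widetilde\varphi)-\frac A2\|\nabla\widetilde\varphi-\nabla\varphi\|_m^2\Big]\ge\theta\big[\mathcal I(\widetilde\varphi)-\mathcal I(\varphi)\big].
\end{aligned}
$$
The first inequality uses (4), (16) and $\eta\le1/B$. The second uses the definition of $\varphi^+$, and the last uses (4) and (16). Rearranging and averaging over $i$ proves the lemma. ∎

### B.6 Proof of Theorem 3.5

*Step 1: bounds valid for all inputs.* The choice $\varphi_i=q$ and weak duality give $0\le\mathcal F_{\alpha,\beta}\le D^2/2$. For $\varphi\in\mathbb F_{\alpha,\beta}$, the function $u=q-\varphi$ satisfies $|\nabla u|\le D$, and
$$
(q-\varphi^*)(y)=\min_{x\in\Omega}\{q(x-y)-u(x)\}\ge-\max u .
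$$
Hence $\mathcal I_\nu^\mu(\varphi)\ge\min u-\max u\ge-D^2$. In summary,
$$
0\le\mathcal F_{\alpha,\beta}\le\frac{D^2}2,\qquad 0\le G\le\frac{3D^2}2 . \tag{17}
$$

Apply Lemma 3.3 to $\gamma=(\mathrm{id},\mathrm{id}-\tau w_t)_\#\nu^t$, for which $|\gamma|=\tau\|w_t\|$. By (9),
$$
\mathcal F_{t+1}-\mathcal F_t\le-\tau\int\langle g_t,w_t\rangle\,d\nu^t+\frac{\tau^2}2\|w_t\|^2
=-\frac\tau2\Big[\|g_t\|^2+(1-\tau)\|w_t\|^2-\|g_t-w_t\|_{\nu^t}^2\Big].
$$
By (10), $\|g_t-w_t\|_{\nu^t}\le e_t$. Thus, whenever $\tau\le1/3$,
$$
\sum_{t=1}^T\|g_t\|^2+\frac23W\le\frac2\tau(\mathcal F_1-\mathcal F_{T+1})+\sum_{t=1}^Te_t^2 . \tag{18}
$$
The second part of (10) gives
$$
e_{t+1}\le\widehat e_t+\beta\tau\|w_t\| . \tag{19}
$$

*Step 2: summing the gaps.* Put $\theta=A\eta\le1$, so that $\tau\le\beta\tau\le\theta/3\le1/3$. Lemma 3.4 gives $\widehat e_t\le\sqrt{1-\theta}\,e_t\le(1-\theta/2)e_t$. By (19),
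$$
e_{t+1}\le\Big(1-\frac\theta2\Big)e_t+\frac\theta2\cdot\frac23\|w_t\| .
$$
Convexity of the square gives
$$
e_{t+1}^2\le\Big(1-\frac\theta2\Big)e_t^2+\frac\theta2\cdot\frac49\|w_t\|^2 .
$$
Summing over $t$,
$$
\sum_{t=1}^Te_t^2\le\frac{2e_1^2}\theta+\frac49W . \tag{20}
$$
Substitution in (18) yields
$$
\sum_{t=1}^T\|g_t\|^2+\frac29W\le\frac2\tau(\mathcal F_1-\mathcal F_{T+1})+\frac{4\beta}{\theta}G(\nu^1,\boldsymbol\varphi^1). \tag{21}
$$
This proves the first inequality in (11). The second follows from (17) and $4\beta/\theta\le4/(3\tau)$.

*Step 3: limits.* By (21) and (20), the sequences $\|g_t\|^2$, $\|w_t\|^2$ and $e_t^2$ are summable, so they tend to zero.

Suppose that $\nu^{t_k}\to\nu$ weakly. Along a further subsequence, normalized maximizers of $\mathcal J(\nu^{t_k},\cdot)$ converge in $C^1$ to some $\boldsymbol\xi\in\mathbb F_{\alpha,\beta}^n$. Conjugation is $1$-Lipschitz in the uniform norm, so $\mathcal J$ is jointly continuous and $\boldsymbol\xi$ maximizes $\mathcal J(\nu,\cdot)$. By Lemma 3.3,
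$$
\|\nabla_{\!W}\mathcal F_{\alpha,\beta}(\nu)\|_\nu=\|\mathrm{id}-\nabla\overline\xi\|_\nu=\lim_k\|g_{t_k}\|=0 .
$$
∎

### B.7 Proof of Theorem 3.7

We use the notation of Section B.5, with $m$ equal to Lebesgue measure.

*Step 1: approximate smoothness.* We claim that for all $\xi\in\mathbb F_{\alpha,\beta}$,
$$
\mathcal R_\rho(\xi,\varphi)\le\frac1{2\eta}\|\xi-\varphi\|_{\dot{\mathbb H}^1}^2+\omega . \tag{22}
$$
If $\mu_i\le b$ and $\eta\le\alpha/(b\beta^d)$, this holds with $\omega=0$ by (6) and $\rho\le b\beta^d$.

In general, let $h=\xi-\varphi$, and let $M=\max|\nabla h|\le D$ be attained at $x_0$. By (6), $\mathcal R_\rho(\xi,\varphi)\le M^2/(2\alpha)$. Put $r=M/(2\beta D)\le1/2$. Since $\nabla h$ is $\beta$-Lipschitz, $|\nabla h|\ge M/2$ on $x_0+r(\Omega-x_0)\subset\Omega$. Hence
$$
\|h\|_{\dot{\mathbb H}^1}^2\ge\frac{M^2r^d|\Omega|}4 .
$$
If $r^d\ge4\eta/(\alpha|\Omega|)$, then $M^2/(2\alpha)\le\|h\|_{\dot{\mathbb H}^1}^2/(2\eta)$. Otherwise, $M^2/(2\alpha)=2\beta^2D^2r^2/\alpha\le\omega$. This proves (22).

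*Step 2: comparison with a fixed potential.* Since $\varphi^+$ maximizes the concave quadratic $Q$ over a convex set,
$$
Q(\xi)+\frac1{2\eta}\|\xi-\varphi^+\|_{\dot{\mathbb H}^1}^2\le Q(\varphi^+).
$$
By (4) and (22), $Q(\varphi^+)\le\mathcal I(\varphi^+)-\mathcal I(\varphi)+\omega$. By (4) and (6), $\mathcal I(\xi)-\mathcal I(\varphi)\le\Lambda(\xi)$. Combining these three inequalities,
$$
\mathcal I(\xi)-\mathcal I(\varphi^+)\le\frac1{2\eta}\Big(\|\xi-\varphi\|_{\dot{\mathbb H}^1}^2-\|\xi-\varphi^+\|_{\dot{\mathbb H}^1}^2\Big)+\omega .
$$
For $\boldsymbol\xi\in\mathbb F_{\alpha,\beta}^n$, put $\delta_t=\frac1n\sum_i\|\xi_i-\varphi_i^t\|_{\dot{\mathbb H}^1}^2\le D^2|\Omega|$. Averaging over $i$ and multiplying by $2\beta$ gives
$$
\widehat e_t^{\,2}\le E(\nu^t,\boldsymbol\xi)^2+\frac\beta\eta(\delta_t-\delta_{t+1})+2\beta\omega . \tag{23}
$$

*Step 3: summation over blocks.* We keep $\boldsymbol\xi$ fixed on blocks of iterations, a device used by Lin et al. (2020). Let $K=\lceil1/(3\beta\tau)\rceil$. Split $\{1,\dots,T\}$ into $\lceil T/K\rceil\le3\beta\tau T+1$ consecutive blocks of length at most $K$.

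On a block $I$ with first index $s$, let $\boldsymbol\xi$ maximize $\mathcal J(\nu^s,\cdot)$. Then $E(\nu^s,\boldsymbol\xi)=0$, and repeated use of (10) gives, for $t\in I$,
$$
E(\nu^t,\boldsymbol\xi)^2\le\Big(\beta\tau\sum_{j=s}^{t-1}\|w_j\|\Big)^2\le\beta^2\tau^2(t-s)\sum_{j\in I}\|w_j\|^2 .
$$
Summing (23) within each block and then over the blocks,
$$
\sum_{t=1}^T\widehat e_t^{\,2}\le\frac{\beta^2\tau^2K(K-1)}2W+\frac{\beta D^2|\Omega|}\eta(3\beta\tau T+1)+2\beta\omega T .
$$
By (19), $e_{t+1}^2\le2\widehat e_t^{\,2}+2\beta^2\tau^2\|w_t\|^2$. Also $\beta\tau\le1/3$, $\beta\tau(K-1)\le1/3$ and $\beta\tau K\le2/3$, so $\beta^2\tau^2(K(K-1)+2)\le4/9$. Therefore
$$
\sum_{t=1}^Te_t^2\le e_1^2+\frac49W+\frac{2\beta D^2|\Omega|}\eta(3\beta\tau T+1)+4\beta\omega T .
$$
Insert this in (18) and absorb the term $\frac49W$. By (17), both $e_1^2$ and $\frac2\tau(\mathcal F_1-\mathcal F_{T+1})$ are at most $D^2/\tau$. This proves (12). Statements (i) and (ii) follow by substituting the step sizes. ∎

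### B.8 Proof of Theorem 4.1

All measures in this proof are even. We specify such a measure $\lambda$ by the density of its image $\widehat\lambda$ under $x\mapsto|x|$. For $0<r\le1/4$, define probability densities on $[0,1]$ by
$$
\widehat\nu_r=\frac1{2r}\mathbf 1_{[0,r]}+\mathbf 1_{[1/2,1]},\qquad
\widehat\rho_1=17\cdot\mathbf 1_{[0,1/32]}+\frac18\mathbf 1_{[0,3/4]}+\frac32\mathbf 1_{(3/4,1]},\qquad
\widehat\rho_2=1 .
$$
Let $\varphi_1,\varphi_2$ be the even $C^{1,1}$ functions with
$$
\varphi_1''=\begin{cases}1/4,&|x|<1/4,\\5/4,&|x|>1/4,\end{cases}\qquad
\varphi_2''=\begin{cases}5/4,&|x|<1/2,\\3/4,&|x|>1/2.\end{cases}
$$
Both satisfy $\varphi_i'(\pm1)=\pm1$, so they lie in $\mathbb F_{\alpha,\beta}$. The inputs $\mu_i=(\varphi_i')_\#\rho_i$ have densities bounded above and away from zero.

We claim that for $i=1,2$ and all $r\in(0,1/4]$,
$$
\int(\xi-\varphi_i)\,d(\rho_i-\nu_r)\le0\qquad\text{for every }\xi\in\mathbb G_{\alpha,\beta}. \tag{24}
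$$
Put $\sigma_i(x)=\int(s-x)_+\,d(\widehat\nu_r-\widehat\rho_i)(s)$ for $x\in[0,1]$. By Taylor's formula at $0$, the integral in (24) equals
$$
-\frac12\int_{-1}^1(\xi''-\varphi_i'')(x)\,\sigma_i(|x|)\,dx .
$$
It suffices to check that $\varphi_i''=\alpha$ where $\sigma_i>0$, and that $\varphi_i''=\beta$ where $\sigma_i<0$.

- We have $\widehat\nu_r((x,1])\le1-x$, with equality for $x\ge1/2$. So $\sigma_2\le0$ everywhere, and $\sigma_2=0$ on $[1/2,1]$.
- We have $\sigma_1(1/4)=\frac14-(\frac1{64}+\frac{15}{64})=0=\sigma_1(1)$. At $\frac14,\frac12,\frac34,1$, the derivative $\sigma_1'$ takes the values $-\frac1{16},-\frac3{32},\frac18,0$, and it is affine in between. So $\sigma_1\le0$ on $[1/4,1]$.
- On $[0,1/4]$, we have $\int(s-x)_+\,d\widehat\nu_r\ge\frac38-\frac x2$. The convex function $\int(s-x)_+\,d\widehat\rho_1$ equals $\frac{761}{2048}<\frac38$ at $x=0$ and $\frac14$ at $x=\frac14$. So $\sigma_1\ge0$ on $[0,1/4]$.

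This proves (24). Hence, at $\nu_r$, the ascent step leaves $(\varphi_1,\varphi_2)$ unchanged for either constraint set and every $\eta$.

Now $\overline\varphi{}'(x)=3x/4$ for $|x|\le1/4$, and $\overline\varphi{}'(x)=x$ for $|x|\ge1/2$. The descent step therefore maps $\nu_r$ to $\nu_{(1-\tau/4)r}$. Start from $\nu_{1/4}$ and $(\varphi_1,\varphi_2)$. Since $\|\nu_r\|_\infty=1/(4r)$, the theorem follows. ∎

### B.9 Proof of Theorem 4.2

Put
$$
\ell=\frac{1-\alpha}{\beta-\alpha},\qquad \epsilon=\frac{\min\{\ell,1-\ell\}}5\le\frac1{10},
$$
and take any $\kappa\ge\log(1/\epsilon)/(\alpha\epsilon)$. On $[0,1]$, membership in $\mathbb F_{\alpha,\beta}$ means that $\varphi'(0)=0$, $\varphi'(1)=1$ and $\alpha\le\varphi''\le\beta$. Let $\varphi_+$ be the element with $\varphi_+''=\beta$ on $(0,\ell)$ and $\varphi_+''=\alpha$ on $(\ell,1)$.

Every admissible $\varphi$ has $\varphi'(1-\epsilon)\le1-\alpha\epsilon$, and $\mu_1([0,1-\alpha\epsilon])\le e^{-\kappa\alpha\epsilon}\le\epsilon$. Using reflection for $\mu_2$, the measures $\rho_i=((\varphi_i^*)')_\#\mu_i$ therefore satisfy
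$$
\rho_1([0,1-\epsilon])\le\epsilon,\qquad\rho_2([\epsilon,1])\le\epsilon \tag{25}
$$
for all admissible $\varphi_1,\varphi_2$.

*Optimality conditions.* By (4), (6) and convexity of $\mathbb F_{\alpha,\beta}$, the potential $\varphi_i$ maximizes $\mathcal I_\nu^{\mu_i}$ if and only if $\int(\xi-\varphi_i)\,d(\rho_i-\nu)\le0$ for all admissible $\xi$. In that case both ascent steps leave $\varphi_i$ fixed, because $\rho_i$ has a positive density. Define
$$
\sigma_i(x)=\int_0^x(\nu-\rho_i)([0,s])\,ds .
$$
Two integrations by parts give $\int(\xi-\varphi_i)\,d(\rho_i-\nu)=-\int(\xi''-\varphi_i'')\sigma_i\,dx$. So $\varphi_i$ is optimal exactly when $\varphi_i''$ minimizes $\int f\sigma_i$ subject to $\alpha\le f\le\beta$ and $\int f=1$.

Choose $c_i$ with $|\{\sigma_i<c_i\}|\le\ell\le|\{\sigma_i\le c_i\}|$. Some feasible $f$ minimizes $f\cdot(\sigma_i-c_i)$ pointwise. Optimality is therefore equivalent to
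$$
\varphi_i''=\beta\ \text{ a.e. on }\{\sigma_i<c_i\},\qquad\varphi_i''=\alpha\ \text{ a.e. on }\{\sigma_i>c_i\}. \tag{26}
$$
In particular, suppose that
$$
(\sigma_1(x)-\sigma_1(\ell))(x-\ell)>0\qquad\text{for all }x\ne\ell . \tag{27}
$$
Then $c_1=\sigma_1(\ell)$, and (26) for $i=1$ says that $\varphi_1=\varphi_+$.

*Proof of (i).* Suppose that $\nu$ is absolutely continuous and stationary, with maximizers $\varphi_1,\varphi_2$. Let $Z_i=\{\sigma_i=c_i\}$. We use the fact that the derivative of an absolutely continuous function vanishes almost everywhere on each of its level sets.

Stationarity gives $\varphi_1'+\varphi_2'=2\,\mathrm{id}$, and hence $\varphi_1''+\varphi_2''=2$, $\nu$-almost everywhere. Outside $Z_1\cup Z_2$, (26) forces this sum to lie in $\{2\alpha,\alpha+\beta,2\beta\}$, which does not contain $2$. So $\nu(Z_1\cup Z_2)=1$. Applying the level-set fact to $\sigma_i$ and then to $\sigma_i'$ gives
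$$
\nu=\rho_i\quad\text{a.e. on }Z_i . \tag{28}
$$

After reflecting about $1/2$ if necessary, we may assume $\nu(Z_2)\ge1/2$. By (25) and (28), $\nu([0,\epsilon])\ge1/2-\epsilon$. Hence
$$
\sigma_1'\ge\frac12-2\epsilon\ge\frac3{10}\qquad\text{on }[\epsilon,1-\epsilon].
$$
The point $\ell$ is at distance at least $4\epsilon$ from both ends of this interval, and $|\sigma_1'|\le1$ everywhere. Since $\frac3{10}\cdot4\epsilon>\epsilon$, (27) holds. Thus $\varphi_1=\varphi_+$ and $Z_1=\{\ell\}$.

It follows that $\nu(Z_2)=1$. By (28), $\nu=\rho_2$, which has a positive density on $[0,1]$. Therefore $\varphi_2''=2-\varphi_+''$ almost everywhere on $[0,1]$. Admissibility of $\varphi_2$ now requires $2-\beta\ge\alpha$ and $2-\alpha\le\beta$. This means $\alpha+\beta=2$, a contradiction.

Finally, the iterates from an initial density remain absolutely continuous, because each descent map is bi-Lipschitz. A subsequence bounded in $L^p$ with $p>1$ would have an absolutely continuous weak cluster point. That point would be stationary by Theorem 3.5, which is impossible.

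*Proof of (ii).* Here $\ell=3/4$ and $\epsilon=1/20$. Take $\varphi_1=\varphi_+$ and $\varphi_2'(x)=1-\varphi_+'(1-x)$. If $\nu$ is symmetric about $1/2$, then (25) gives
$$
\sigma_1'\ge-\tfrac1{20}\ \text{ on }[0,\tfrac12],\qquad
\sigma_1'\ge\tfrac9{20}\ \text{ on }[\tfrac12,\tfrac{19}{20}],\qquad
\sigma_1'\ge-1\ \text{ on }[\tfrac{19}{20},1].
$$
Since $\frac9{20}\cdot\frac14>\frac1{40}$ and $\frac9{20}\cdot\frac15>\frac1{20}$, (27) holds. So $\varphi_1$ is optimal for every symmetric $\nu$, and so is $\varphi_2$ by reflection.

The descent step with these potentials preserves symmetry. Starting from them and any symmetric $\nu^1$, the potentials therefore never change, and $g_t=w_t=\mathrm{id}-\overline\varphi{}'$. For $|z|\le1/4$, this field equals $-z/4$ at $\frac12+z$, and the descent step sends $z$ to $(1+\tau/4)z$.

Let $L=1+\tau T/4$. Take $\nu^1$ to be the law of $\frac12\pm\frac14e^{-U}$, where $U$ is uniform on $[0,L]$ and the sign is independent and fair. This law has a bounded density.

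For $t\le T$, put $u=U-(t-1)\log(1+\tau/4)$. This variable has density $1/L$ on all of $[0,1]$. A particle with $u\in[0,1]$ stays in $[1/4,3/4]$ up to time $t$, when it is at $\frac12\pm\frac14e^{-u}$. Hence
$$
\|g_t\|^2\ge\frac1L\int_0^1\frac{e^{-2u}}{256}\,du\ge\frac1{600L}=\frac1{150(4+\tau T)} .
$$
∎

## C. Additional Details

### C.1 Potentials without a Boundary Condition

One may instead let the iterates leave $\Omega$. Replace $\mathbb F_{\alpha,\beta}$ by the set of all $\alpha$-strongly convex, $\beta$-smooth functions on $\mathbb R^d$, take conjugates over $\mathbb R^d$, and allow any compactly supported $\nu^1$. In setting (a), let $m_i^t$ be Lebesgue measure on $\nabla(\varphi_i^t)^*(\Omega)$, which equals $\Omega$ whenever (1) holds. Setting (b) is unchanged.

**Proposition C.1.** *With these definitions and the step sizes of Theorem 3.5, $\mathcal F_{\alpha,\beta}\ge0$ and the first inequality in (11) holds.*

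*Proof.* The class is convex and contains $q$, which gives $\mathcal F_{\alpha,\beta}\ge0$. Lemma 2.1(ii) holds on $\mathbb R^d$ by the duality between smoothness and strong convexity. All iterates have compact support.

We check that maximizers exist. Normalize $\xi(0)=0$ and put $p=\nabla\xi(0)$. Then
$$
0\le\xi(x)-\langle p,x\rangle\le\beta q(x),\qquad \xi^*(y)\ge\frac{|y-p|^2}{2\beta},\qquad|\nabla\xi(x)-p|\le\beta|x| .
$$
So both $\mathcal I_\nu^{\mu_i}(\xi)$ and the ascent objective are at most $C(1+|p|)-c|p|^2$, for constants $C,c>0$ independent of $\xi$. A sequence with bounded $p$ has a subsequence that converges in $C^1_{\mathrm{loc}}$, and its conjugates converge locally uniformly. Both maxima are therefore attained.

In setting (a), $a\alpha^dm_i^t\le\rho_i^t\le b\beta^dm_i^t$, so (16) holds. Sections B.2–B.5 and the derivation of (18)–(21) now apply without change. ∎

### C.2 The Examples in Higher Dimension

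Let $I$ be the interval of either example. On $I\times[0,1]^{d-1}$, take the product of each measure with the uniform measure in $z\in[0,1]^{d-1}$, and add $q(z)$ to each potential.

For an admissible $\xi$, the function $\int\xi(x_1,z')\,dz'+q(z)$ is again admissible. It has the same linear term in the ascent objective. By Jensen's inequality, it is no farther from the current potential. Hence the ascent step preserves the product form and agrees with the one-dimensional step. The same averaging, applied to the first-order condition, shows that one-dimensional maximizers lift to maximizers.

The densities and gradient norms along these trajectories thus equal their one-dimensional counterparts. Theorems 4.1 and 4.2(ii) hold in every dimension, and the divergence in Theorem 4.2(i) holds for all such product initializations. These include the uniform density with $\varphi_i^1=q$.
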